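# Detection of Sparse Mixtures When Measurement Noise Counts toward Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a sparse mixture, each record is a noisy measurement of an individual effect, and the effect is often the sensitive quantity. We ask how much detection power is gained when $(\epsilon,\delta)$-differential privacy is required for the effects instead of the records. For an arbitrary known measurement model, we bound the error of the best private test from both sides through one convex program. For standard Gaussian noise, unrestricted real effects, and $\max(\epsilon,\delta)=n^{-\gamma}$ with $0<\gamma<1/2$, we find the sharp detection boundary. It is given by an obstacle problem for subharmonic functions, and a single test attains it without knowing the alternative. For effects of size $\sqrt{2r\log n}$ with $(1-2\gamma)/4<r<1-2\gamma$, this test detects mixtures that are undetectable when the records receive the same protection. Monotone tests, including private higher criticism, obtain none of this gain. We have no closed form for the whole boundary at fixed $\gamma$, but we evaluate it in both limits. As $\gamma\to0$, the noise halves the first-order cost of privacy for each $1/4<r<1$. As $\gamma\to1/2$, it multiplies by $2/\pi$ the value of $r$ needed to reach the sparsest detectable mixtures.**

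## I. Introduction

Screening a population for a rare condition is a typical sparse detection problem. Individual $i$ has an unobserved effect $\theta_i$, which is zero for almost everyone, and the analyst records a noisy measurement such as $X_i=\theta_i+Z_i$. What a participant wishes to hide is often the effect. A private test hides it by adding noise, yet the measurement already contains noise. We ask how much of the privacy this existing noise can pay for.

Without privacy, the problem is well understood. Ingster [2] found the detection boundary for sparse Gaussian mixtures. Donoho and Jin [3] showed that higher criticism attains it adaptively, and Cai and Wu [4] treated general mixtures.

Zhang [1] studied the problem under differential privacy [5]. That work gives a private higher criticism test for $\epsilon^2\log\log n/\log(1.25/\delta)\to\infty$, and shows that nothing is detectable when $\epsilon,\delta=o(1/n)$. For simple hypotheses, Canonne *et al.* [6] determined the private sample complexity up to constants using a clamped likelihood ratio. Later work includes asymptotically efficient private tests [7] and minimax rates for private signal detection in regression [8]. All of these results protect the records. The idea that randomness in the data can supply privacy appears in noiseless privacy [9], the Pufferfish framework [10], and amplification by shuffling [11] or by missing data [12]. To our knowledge, its effect on a detection boundary has not been determined.

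We make three contributions. First, for any known measurement model, we give a quantity $D_n$ such that detection with private effects is impossible if $D_n\to0$ and possible if $D_n\to\infty$. Second, for standard Gaussian noise and privacy level $n^{-\gamma}$, $0<\gamma<1/2$, we find the sharp boundary and an adaptive test attaining it. The criterion covers arbitrary distributions of the nonzero effects. Third, for equal nonzero effects, we identify exactly where this boundary improves on record privacy, evaluate it as $\gamma\to0$ and $\gamma\to1/2$, and show that monotone tests cannot realize the improvement. In particular, no recalibration of the added noise makes higher criticism or the clamped likelihood ratio optimal.

Several ideas are borrowed. The coupling step in our lower bounds follows [13], and logistic randomization appears in [6]. The duality between linear statistics and pairs of priors follows Juditsky and Nemirovski [14] and Polyanskiy and Wu [15], who also use complex analysis to evaluate such programs. Oscillating scores were used to count nonzero Gaussian means in [16], [17]. The link between subharmonic envelopes and extremal holomorphic functions is familiar from Bergman kernel asymptotics [18].

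Section II sets up the problem. Section III gives the general bounds, Section IV constructs the adaptive test, and Section V analyzes the boundary. Section VI concludes. The main proofs are in the Appendix.

## II. Preliminaries

### A. Detection of Sparse Mixtures

Let $\Theta$ be a measurable space of effects containing a point $0$. Let $p_\theta(x)$ be known, jointly measurable densities with respect to a $\sigma$-finite measure. Given $\boldsymbol\theta\in\Theta^n$, the measurements $X_i\sim p_{\theta_i}$ are independent. Writing $\Delta_\theta$ for a point mass, we test

$$\mathcal H_0:\ \boldsymbol\theta=\mathbf 0\qquad\text{against}\qquad \mathcal H_1^{(n)}:\ \theta_i\overset{i.i.d.}{\sim}(1-\lambda)\Delta_0+\lambda G_n. \tag{1}$$

Throughout, $n\ge4$ and $\lambda=n^{-\beta}$ with $1/2<\beta<1$. We write $\mathbf E_\theta w=\int wp_\theta$ and $\mathbf E_Gw=\int\mathbf E_\theta w\,G(d\theta)$. The risk of a randomized test $T$ is

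$$R_n(T)=\mathbf P(T=1\mid\mathcal H_0)+\mathbf P(T=0\mid\mathcal H_1^{(n)}). \tag{2}$$

In the *Gaussian model*, $\Theta=\mathbb R$ and $p_\theta(x)=\varphi(x-\theta)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. Put $L=\sqrt{2\log n}$. The *two-point alternative* of strength $r>0$ is $G_n=\Delta_{\sqrt rL}$.

### B. Private Hypothesis Tests

Two vectors are neighbors if they differ in at most one entry. A mechanism $M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbf P(M(D)\in A)\le e^\epsilon\mathbf P(M(D')\in A)+\delta$ for all neighbors $D,D'$ and all events $A$. A test is called DP if this holds for $\mathbf x\mapsto T(\mathbf x)$.

**Definition 1.** *A test $T$ is $(\epsilon,\delta)$-effect-private (EP) if the mechanism that takes $\boldsymbol\theta\in\Theta^n$, draws $\mathbf X$, and returns $T(\mathbf X)$ is $(\epsilon,\delta)$-DP.*

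The definition covers all effect vectors, whether or not they are typical under (1). Every DP test is EP, as one sees by conditioning on the other measurements. Unlike DP, the guarantee assumes that the measurement model is correct and that an individual's measurement is not disclosed or reused elsewhere.

We take $\epsilon,\delta\in[0,1]$, not both zero, and put $m=1/\max(\epsilon,\delta)$. The rejection probabilities $\pi,\pi'$ at neighboring inputs satisfy $\pi'\ge e^{-\epsilon}(\pi-\delta)$, so

$$|\pi-\pi'|\le\epsilon+\delta\le2/m. \tag{3}$$

The first inequality also shows that every $(1/m,0)$-private test is $(\epsilon,\delta)$-private.

For the Gaussian two-point alternative with $m=n^\gamma$, $0\le\gamma<1/2$, our benchmark is

$$\beta_0(r,\gamma)=\begin{cases}\frac12+r,& r\le(1-2\gamma)/4,\\[2pt] 1-\gamma-\big(\sqrt{1-2\gamma}-\sqrt r\big)_+^2,& r>(1-2\gamma)/4.\end{cases} \tag{4}$$

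At $\gamma=0$ this is the boundary of [2], [3]. For $\gamma>0$ it is the boundary for DP tests that results from the sample complexity in [6], and we do not claim it as new. We need only that DP tests fail when $\beta>\beta_0$, which is verified in Theorem 5.

## III. Fundamental Bounds for Effect-Private Tests

Call a measurable real function $w$ an *admissible score* if

$$|w|\le m,\qquad \sup_{\theta,\theta'}|\mathbf E_\theta w-\mathbf E_{\theta'}w|\le1,\qquad \sup_\theta\mathbf E_\theta w^2\le m,\qquad \mathbf E_0w^2\le\frac{m^2}{n}. \tag{5}$$

Define

$$D_n=\frac{n\lambda}{m}\,\max_{w\text{ admissible}}\big(\mathbf E_{G_n}w-\mathbf E_0w\big). \tag{6}$$

**Theorem 1.** *In any measurement model, if $m\le n$, every $(\epsilon,\delta)$-EP test for (1) satisfies*
$$|R_n(T)-1|\le4\sqrt{D_n}.$$

For the converse, let $Y$ be independent of the data, with the logistic distribution function $F(s)=1/(1+e^{-s})$. Set

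$$S_w=\sum_{i=1}^n\big(w(X_i)-\mathbf E_0w\big),\qquad T_{w,c}=I(S_w+6mY\ge c). \tag{7}$$

**Theorem 2.** *For every admissible $w$ and every $c$, the test $T_{w,c}$ is $(1/m,0)$-EP. If $D_n>0$, $w$ attains (6), and $c=mD_n/2$, then each of its error probabilities is at most $4(120+D_n)/D_n^2$.*

The proof shows that the guarantee for individual $i$ holds even against an observer who knows all the other measurements.

The conditions in (5) show where a gain can come from. With noise of scale $m$, the usual sensitivity calibration requires the range of $w$ to be bounded by a constant, which leads to clamping. Here only the range of its *mean* must be bounded by a constant. Its root mean square may be as large as $\sqrt m$, provided that the measurement noise averages the large values away.

## IV. An Adaptive Effect-Private Test

From now on we work in the Gaussian model, with $m=n^\gamma$ for a fixed $0<\gamma<1/2$. Put $a=1/2-\gamma$, and write $z=x+iy$. Let $\mathcal V$ be the class of subharmonic functions $v$ on $\mathbb C$ such that

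$$v(z)\le B(z):=y^2+\min\{x^2-a,\ \gamma/2\}\ \text{ on }\mathbb C,\qquad v\le0\ \text{ on }\mathbb R. \tag{8}$$

Let $V=\sup_{v\in\mathcal V}v$. This function depends only on $\gamma$ and is continuous (Lemma 3 in the Appendix). Since the constant $-a$ belongs to $\mathcal V$, we have $-a\le V\le0$ on $\mathbb R$.

**Lemma 1.** *Every admissible score satisfies $|\mathbf E_\theta w|\le2n^{V(\theta/L)}$ for all $\theta\in\mathbb R$.*

*Proof of Lemma 1.* The function $W(z)=\int w(t)\varphi(t-z)\,dt$ is entire, and we may assume $W\not\equiv0$. By (5), $|W(0)|\le n^{-a}$, so $|W|\le2$ on $\mathbb R$. We have $|\varphi(t-z)|=e^{y^2/2}\varphi(t-x)$ and $\int\varphi(t-x)^2/\varphi(t)\,dt=e^{x^2}$. The Cauchy–Schwarz inequality and the last two conditions in (5) therefore give
$$|W(z)|\le\sqrt m\,e^{y^2/2},\qquad |W(z)|\le n^{-a}e^{|z|^2/2}.$$
Hence $z\mapsto\log|W(Lz)/2|/\log n$ belongs to $\mathcal V$. □

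One score nearly attains this bound for all $\theta$ simultaneously.

**Lemma 2.** *There are an absolute constant $C_0$ and an admissible score $w_n$, depending only on $n$ and $\gamma$, such that for all $\theta\in\mathbb R$,*

$$|w_n|\le\sqrt m,\qquad \mathbf E_\theta w_n\ge e^{-C_0L}\,n^{V(\theta/L)},\qquad \mathbf E_\theta w_n^2\le m\,\mathbf E_\theta w_n. \tag{9}$$

Let $T_n$ be the test (7) with score $w_n$ and critical value $c=m\log n$. It involves neither $\beta$ nor $G_n$. Define

$$\Lambda_n=n^{1-\beta-\gamma}\int n^{V(\theta/L)}\,G_n(d\theta),\qquad \beta^*(r,\gamma)=1-\gamma+V(\sqrt r). \tag{10}$$

**Theorem 3.** *Consider the Gaussian model with $\max(\epsilon,\delta)=n^{-\gamma}$, $0<\gamma<1/2$, and arbitrary distributions $G_n$.*

1. *Every $(\epsilon,\delta)$-EP test satisfies $|R_n(T)-1|\le7\sqrt{\Lambda_n}$.*
2. *The test $T_n$ is both $(n^{-\gamma},0)$-EP and $(n^{-\gamma/2},0)$-DP. If $\Lambda_n\ge e^{(C_0+1)L}$ for all large $n$, then $R_n(T_n)\to0$.*

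*In particular, for the two-point alternative, $R_n(T_n)\to0$ when $\beta<\beta^*(r,\gamma)$. When $\beta>\beta^*(r,\gamma)$, the risk of every sequence of $(\epsilon,\delta)$-EP tests tends to one.*

Since $e^{(C_0+1)L}=n^{o(1)}$, the theorem gives a sharp boundary whenever $\log\Lambda_n/\log n$ converges. For example, if $G_n=N(\sqrt rL,s^2)$ with fixed $s>0$, Laplace's method gives the boundary $1-\gamma+\sup_{x\in\mathbb R}\{V(x)-(x-\sqrt r)^2/s^2\}$.

## V. The Detection Boundary

We now compare $\beta^*$ with $\beta_0$. Put $b=\sqrt{2(1-2\gamma)/\pi}$ and

$$\omega(x)=\begin{cases}x^2-a,&0\le x\le b/\sqrt2,\\ x\sqrt{b^2-x^2}-b^2\arccos(x/b),& b/\sqrt2\le x\le b,\\ 0,&x\ge b.\end{cases} \tag{11}$$

**Theorem 4.** *Let $0<\gamma<1/2$.*

1. *If $(1-2\gamma)/4<r<1-2\gamma$, then $\beta^*(r,\gamma)>\beta_0(r,\gamma)$. For all other $r$, the two are equal.*
2. *For all $r$, $\beta^*(r,\gamma)\le\beta_0(r,\gamma/2)$. If $\gamma\le1/3$ and $r\le1-\gamma$, then also*
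$$\beta^*(r,\gamma)\ge\beta_0(r,\gamma/2)-\frac{2\gamma^{3/2}}{1-\sqrt r}.$$
3. *For all $r$,*
$$\omega\Big(\frac{\sqrt r}{1+2\sqrt r}\Big)\le\beta^*(r,\gamma)-(1-\gamma)\le\omega(\sqrt r).$$
4. *The function $\beta^*(\cdot,\gamma)$ is continuous, nondecreasing, and at most $\min\{1/2+r,\,1-\gamma\}$. There are numbers*
$$(1-2\gamma)/4<r_1<r_2<1-2\gamma$$
*such that it equals $1/2+r$ exactly when $r\le r_1$, and equals $1-\gamma$ exactly when $r\ge r_2$. Moreover, $r_2/(1-2\gamma)\to2/\pi$ as $\gamma\to1/2$.*

Part 2 says that measurement noise can at best turn privacy level $\sqrt\epsilon$ for the records into level $\epsilon$ for the effects, and that it nearly does so for small $\gamma$. For fixed $1/4<r<1$, record privacy lowers the nonprivate boundary by $(2\sqrt r-1)\gamma+O(\gamma^2)$. Effect privacy lowers it by only $(2\sqrt r-1)\gamma/2+O(\gamma^{3/2})$.

Part 4 shows that both transition points of (4) move. Privacy is free for a strictly larger range of weak signals. The ceiling $\beta=1-\gamma$, at which about $m$ individuals carry a signal, is reached at a strictly smaller strength.

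The familiar tests cannot achieve these gains. Call a test *monotone* if increasing a positive measurement never decreases its rejection probability. This class contains the private higher criticism test of [1] and the noisy clamped likelihood ratio test for a positive shift, at every noise level and critical value.

**Theorem 5.** *Consider the Gaussian two-point alternative with $\max(\epsilon,\delta)=n^{-\gamma}$, $0<\gamma<1/2$, and $\beta>\beta_0(r,\gamma)$. Every sequence of monotone $(\epsilon,\delta)$-EP tests has $\liminf R_n\ge1$. The same holds for every sequence of $(\epsilon,\delta)$-DP tests.*

Thus, for $\beta_0<\beta<\beta^*$, a successful test must sometimes treat a larger measurement as weaker evidence, although the likelihood ratio is increasing.

## VI. Conclusion

For Gaussian noise and polynomially small privacy parameters, protecting the effects instead of the records strictly enlarges the detectable region. One adaptive test attains the new boundary, while monotone tests cannot cross the old one.

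Our Gaussian results concern exponents. The score $w_n$ comes from an existence theorem and is not tuned for moderate $n$, so we report no simulations. We have not determined the behavior on the boundary itself, or a closed form for $V$ at fixed $\gamma$. The case of unknown noise variance also remains open.

## Appendix

*Proof of Theorem 1.* Give $K=\{w\in L^\infty:|w|\le m\}$ the weak-* topology, in which it is compact. The maps $w\mapsto\mathbf E_Gw$ are continuous. The maps $w\mapsto\mathbf E_Gw^2=\sup_{h\in L^\infty}\mathbf E_G(2hw-h^2)$ are convex and lower semicontinuous. In particular, the maximum in (6) is attained.

We may assume $D_n<1/16$. Fix $\tau\in(D_n,1/16)$. For $w\in K$ and finitely supported probability measures $\nu_0,\nu_1,\rho$ on $\Theta$, let
$$\Psi=\frac{n\lambda}{m}(\mathbf E_{G_n}w-\mathbf E_0w)-\tau(\mathbf E_{\nu_0}w-\mathbf E_{\nu_1}w)-\frac\tau m\mathbf E_\rho w^2-\frac{\tau n}{m^2}\mathbf E_0w^2.$$
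Given $w$, let $t\ge1$ be the smallest number for which $w/t$ is admissible. The first term is at most $tD_n$. After taking the infimum over the measures, the three subtracted terms are nonnegative. If $t>1$, one of them is at least $\tau t$. Hence $\inf\Psi\le D_n<\tau$ for every $w\in K$.

We use the minimax theorem [19]: maximum and infimum may be exchanged for a function that is concave and upper semicontinuous on a compact convex set, and affine in a second variable ranging over a convex set. It yields $\nu_0,\nu_1,\rho$ such that $\Psi\le\tau$ for all $w\in K$.

Put $s=\tau m/n\le1/16$ and
$$\Pi_0=(1-2s)\Delta_0+s\nu_0+s\rho,\qquad \Pi_1=(1-\lambda-2s)\Delta_0+\lambda G_n+s\nu_1+s\rho.$$
These are probability measures because $\lambda\le1/2$. Let $f_j=\int p_\theta\,\Pi_j(d\theta)$. Taking $w=mh$ with $|h|\le1$, and using $1-2s\ge\tau$, we get
$$n\int h(f_1-f_0)-n\int h^2f_0\le\Psi\le\tau.$$
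The choice $h=(f_1-f_0)/\{2(f_0+f_1)\}$, with $0/0=0$, gives
$$n\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le n\int\frac{(f_1-f_0)^2}{f_0+f_1}\le4\tau.$$
Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})\le2\sqrt\tau$.

Each $\Pi_j$ is obtained from the corresponding law in (1) by moving mass $2s$. The two effect vectors can therefore be coupled to differ in at most $2\tau m$ entries on average. By (3), the rejection probability changes by at most $4\tau$ under each hypothesis. Thus
$$|R_n(T)-1|\le2\sqrt\tau+8\tau\le4\sqrt\tau.$$
Let $\tau\downarrow D_n$. □

*Proof of Theorem 2.* Put $h=(w-\mathbf E_0w)/(6m)$. By (5), for every $\theta$,
$$|h|\le\frac13,\qquad|\mathbf E_\theta h|\le\frac1{6m},\qquad\mathbf E_\theta h^2\le\frac{m+1}{36m^2}\le\frac1{18m}.$$
Fix all measurements except $X_i$. The probability of either output has the form $F(s\pm h(X_i))$, where $s$ does not depend on $X_i$. We have $0\le F'\le F$, $|F''|\le F$, and $F(s+u)\le e^{|u|}F(s)$. Taylor's formula gives
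$$|\mathbf E_\theta F(s\pm h)-F(s)|\le F(s)\Big(\frac1{6m}+\frac{e^{1/3}}{36m}\Big)\le\frac{F(s)}{3m}.$$
The ratio of the output probabilities at two values of $\theta_i$ is therefore at most $(3m+1)/(3m-1)\le e^{1/m}$. Averaging over the other measurements proves privacy.

Under $\mathcal H_0$, the variable $S_w+6mY$ has mean zero and variance at most $m^2+12\pi^2m^2\le120m^2$. Under $\mathcal H_1^{(n)}$, with $w$ optimal, its mean is $mD_n$. The score $w^2/m$ is also admissible, since it is bounded by $|w|$ and its means lie in $[0,1]$. Hence, under the alternative,
$$\operatorname{Var}(S_w)\le n\mathbf E_0w^2+n\lambda(\mathbf E_{G_n}w^2-\mathbf E_0w^2)\le m^2(1+D_n).$$
Chebyshev's inequality gives both error bounds. □

The remaining proofs use the following standard facts from potential theory [20].

- The upper semicontinuous regularization of the supremum of a family of subharmonic functions, locally bounded above, is subharmonic.
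- *Gluing.* Let $v$ be subharmonic on $\mathbb C$ and $u$ subharmonic on an open set $\Omega$, with $\limsup u\le v$ on $\partial\Omega$. Replacing $v$ by $\max(u,v)$ on $\Omega$ preserves subharmonicity.
- *Extended maximum principle.* Let $u$ be subharmonic and bounded above on a domain whose boundary contains an arc. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.

For $c>0$, define
$$\psi_c(x)=\begin{cases}x^2-c,&|x|\le\sqrt{c/2},\\ -(\sqrt{2c}-|x|)_+^2,&|x|\ge\sqrt{c/2}.\end{cases}$$
This function is $C^1$, has $\psi_c''\ge-2$ almost everywhere, and satisfies $-c\le\psi_c\le\min\{x^2-c,0\}$. Put
$$q=\sqrt{2a},\qquad\kappa=\sqrt{\gamma/2},\qquad v_0(z)=y^2+\psi_a(x).$$
Then $\beta_0(r,\gamma)=1-\gamma+\psi_a(\sqrt r)$. Also, for $x\ge0$,

$$\psi_a(x)\ge x^2-a-2(x-q/2)_+^2,\quad\text{with equality for }x\le q. \tag{12}$$

**Lemma 3.** *The function $V$ has the following properties.*

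(a) *$V\in\mathcal V$, $V(\bar z)=V(z)$, $V\ge v_0\ge y^2-a$, and $V-y^2$ is 2-Lipschitz.*

(b) *Let $\Omega$ be open. Suppose that $u$ is continuous on $\overline\Omega$, is subharmonic and satisfies (8) in $\Omega$, and is at most $V$ on $\partial\Omega$. Then $u\le V$ in $\Omega$.*

(c) *Suppose that $V(z)<B(z)$, and that either $z\notin\mathbb R$ or $V(z)<0$. Then $V$ is harmonic near $z$.*

*Proof of Lemma 3.* Each $v\in\mathcal V$ is at most $0$ on $y=0$, and at most $2\kappa^2$ on $|y|\le\kappa$. The extended maximum principle gives $v\le2\kappa|y|$ for $|y|\le\kappa$. Thus $\mathcal V$ is exactly the class of subharmonic minorants of $y^2+A(z)$, where
$$A(z)=\min\{x^2-a,\ \kappa^2-(\kappa-|y|)_+^2\}.$$
The function $A$ is 2-Lipschitz, since its first branch is active only when $x^2\le a+\kappa^2\le1/2$. The regularization of $V$ is therefore again such a minorant, so $V\in\mathcal V$. For any $\zeta\in\mathbb C$, the function
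$$V(z+\zeta)-2y\operatorname{Im}\zeta-(\operatorname{Im}\zeta)^2-2|\zeta|$$
is another subharmonic minorant, hence at most $V(z)$. This proves the Lipschitz bound. The rest of (a) follows from the symmetry of (8) and from $v_0\in\mathcal V$.

For (b), gluing $u$ to $V$ produces a member of $\mathcal V$. For (c), replace $V$ on a small disk by the harmonic extension of its boundary values. The result is subharmonic and at least $V$. By continuity it still satisfies (8), so it equals $V$. □

*Proof of Lemma 2.* We use Hörmander's theorem [21, Theorem 4.4.2]: if $\phi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\phi}<\infty$, then $\bar\partial u=f$ has a solution with
$$\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\phi}.$$
Below, $C$ is an absolute constant that may change from line to line. Since $L>1$, constants and powers of $L$ can be absorbed into $e^{CL}$.

Let $Q(z)=(\log n)V(z/L)$. By Lemma 3(a), $Q\le0$ on $\mathbb R$, the function $Q-y^2/2$ is $L$-Lipschitz, and

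$$e^{y^2/2-L^2/4}\le e^{Q(z)}\le\min\big\{n^{-a}e^{|z|^2/2},\ \sqrt m\,e^{y^2/2}\big\}. \tag{13}$$

Take $\phi=(1-1/L)Q$. This function is subharmonic and varies by at most $C(L+|y|)$ on the unit disk about $z$. By (13), $\phi\le Q-y^2/(2L)+L/4$.

*Step 1: an entire function that is large at one point.* Fix $t\in[-L,L]$. Let $\chi$ be the translate to $t$ of a fixed smooth cutoff, equal to one on $|z-t|\le1/2$ and to zero on $|z-t|\ge1$. Apply Hörmander's theorem to $f=\bar\partial\chi/(z-t)$. Then $J=\chi-(z-t)u$ is entire, and $J(t)=1$ because $u$ is holomorphic near $t$. Moreover,
$$\int|J|^2e^{-\phi}(1+|z-t|)^{-6}\le e^{CL-\phi(t)}.$$
The sub-mean inequality on unit disks gives
$$|J(z)|^2\le e^{C(L+|y|)}(1+|z-t|)^6e^{\phi(z)-\phi(t)}.$$
Define the entire function
$$W_t(z)=e^{\phi(t)}J(z)\overline{J(\bar z)}\Big(\frac{\sin(z-t)}{z-t}\Big)^8.$$
It is nonnegative on $\mathbb R$, and $W_t(t)=e^{\phi(t)}\ge e^{Q(t)}$. Using $|\sin\zeta/\zeta|\le2e^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$ and $C|y|\le y^2/(2L)+C^2L/2$, we obtain

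$$|W_t(z)|\le e^{CL}(1+|z-t|)^{-2}e^{Q(z)}. \tag{14}$$

By Cauchy's estimate, $|W_t'|\le e^{C_1L+Q(t)}$ on $[t-1,t+1]$, for an absolute constant $C_1>0$. Consequently, for real $\theta$,

$$W_t(\theta)\ge\tfrac12e^{Q(\theta)-L}\quad\text{whenever }|\theta-t|\le\tfrac12e^{-C_1L}. \tag{15}$$

*Step 2: a score with this mean.* Put $u_t(x)=\int W_t(x+iy)\varphi(y)\,dy$. This is real by conjugate symmetry. By (13) and (14), the integral of the absolute value is at most $e^{CL}\sqrt m$. Fubini's theorem and the mean value property on circles then give
$$\mathbf E_\theta u_t=W_t(\theta)\in[0,e^{CL}].$$
Expand $u_t=\sum_jc_j\mathrm{He}_j$ in Hermite polynomials. Then $W_t(z)=\sum_jc_jz^j$, and (13) and (14) give
$$\mathbf E_0u_t^2=\sum_jj!\,c_j^2=\frac1\pi\int_{\mathbb C}|W_t|^2e^{-|z|^2}\le e^{CL}n^{-2a}=e^{CL}\frac{m^2}n.$$

*Step 3: all effects at once.* Choose at most $e^{CL}$ points $t\in[-L,L]$ whose intervals in (15) cover $[-L,L]$. Set
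$$w^\circ(x)=e^{-C_2L}\Big(\sum_tu_t(x)+I(|x|\ge L)\Big).$$
The indicator has null mean at most $1/n$, and mean at least $1/2$ when $|\theta|\ge L$. Every summand has nonnegative mean at every $\theta$. Hence, for a sufficiently large absolute constant $C_2$,
$$|w^\circ|\le\sqrt m,\qquad\mathbf E_0(w^\circ)^2\le m^2/n,\qquad e^{Q(\theta)-CL}\le\mathbf E_\theta w^\circ\le1.$$
Finally, take $w_n=\{w^\circ+(w^\circ)^2/m\}/4$. Then $|w_n|\le|w^\circ|/2$ and $\mathbf E_\theta w^\circ/4\le\mathbf E_\theta w_n\le1/2$. Also $\mathbf E_\theta w_n^2\le\mathbf E_\theta(w^\circ)^2/4\le m\mathbf E_\theta w_n$. These bounds give (5) and (9). □

*Proof of Theorem 3.* Every admissible score has $|\mathbf E_0w|\le n^{-a}\le n^{V(\theta/L)}$. Lemma 1 therefore gives $D_n\le3\Lambda_n$, and part 1 follows from Theorem 1.

The test $T_n$ is $(1/m,0)$-EP by Theorem 2. Changing one record moves $S_{w_n}/(6m)$ by at most $1/(3\sqrt m)$. Since $\log F$ and $\log(1-F)$ are 1-Lipschitz, $T_n$ is also $(m^{-1/2},0)$-DP.

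By Chebyshev's inequality, its type I error is at most $120/\log^2n$. Put $M=n\lambda\mathbf E_{G_n}w_n$. By (9) and the assumption on $\Lambda_n$, we have $M\ge me^L$. Also $n\lambda\mathbf E_0w_n\le\lambda m\sqrt n\le m$. Under the alternative, $S_{w_n}+6mY$ thus has mean at least $M-m$ and, by (9), variance at most $120m^2+mM$. Since $M/(m\log n)\to\infty$, the type II error tends to zero.

For the two-point alternative, $\Lambda_n=n^{\beta^*-\beta}$, which gives the last statement. □

*Proof of Theorem 4.*

*Part 1.* For real $x\in[0,q/2]\cup[q,\infty)$, the function $v_0$ attains one of the bounds in (8). Hence $V(x)=v_0(x)$ there.

In the strip $\Sigma=\{q/2<x<q\}$, the function $v_0=-\operatorname{Re}(z-q)^2$ is harmonic. It is less than $B$, and it is negative on $\Sigma\cap\mathbb R$. If $V=v_0$ at a point of $\Sigma$, Lemma 3(c) and the minimum principle give equality near that point. By connectedness and continuity, equality then holds on $\overline\Sigma$.

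In that case Lemma 3(c) also applies at $q+i$, so $V=-\operatorname{Re}(z-q)^2$ in a disk about $q+i$. This contradicts $V\ge v_0=y^2$ for $x>q$. Hence $V>v_0$ throughout $\Sigma$.

*Part 2.* Put $a'=a+\kappa^2$, $q'=\sqrt{2a'}=\sqrt{1-\gamma}$, and $v_1=y^2+\kappa^2+\psi_{a'}(x)$. Then $1-\gamma+v_1(\sqrt r)=\beta_0(r,\gamma/2)$. The function $v_1$ is harmonic in the strips $q'/2<|x|<q'$ and equals $B$ outside them. Since $V-v_1$ is bounded above, the extended maximum principle gives $V\le v_1$.

For the lower bound, let $\tilde\psi=\psi_{a'}$ on $[0,q']$ and $\tilde\psi(x)=-(x-q')^2$ for $x>q'$. On the strip $0<x<q'+\kappa$, consider
$$u(z)=y^2+\kappa^2+\tilde\psi(x)-\operatorname{Re}\frac{3\kappa^3}{q'+2\kappa-z}.$$
It is subharmonic. The subtracted term is positive, so $u\le v_1\le B$.

We check that $u\le0$ on the real axis. For $x\ge q'-\kappa$, the subtracted term is at least $\kappa^2$. For $x\le q'-\kappa$, we have $\tilde\psi(x)\le-\kappa^2$, because $\gamma\le1/3$ implies $\kappa\le q'/2$.

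On both edges of the strip, $u\le v_0\le V$. Lemma 3(b) gives $u\le V$. Evaluate this at $\sqrt r\le q'$, and use $q'+2\kappa\ge1$ and $3\kappa^3\le2\gamma^{3/2}$.

*Part 3.* Let $H=\{x>0\}$ and $\Omega=\{z\in H:x^2-y^2>b^2/2\}$. On $H\setminus[b,\infty)$, let $h(z)=\sqrt{b^2-z^2}$ be the root with positive real part. Define
$$U(z)=\operatorname{Re}\int_b^z2h(\zeta)\,d\zeta\quad\text{on }\Omega\setminus[b,\infty),\qquad U(z)=|z|^2-a\quad\text{on }\overline H\setminus\Omega.$$
The boundary values of $h$ on the slit $[b,\infty)$ are imaginary, so $U$ extends continuously by zero to the slit. On the positive real axis, $U=\omega$.

We first show that $U$ is subharmonic in $H$. In $\Omega$ off the slit, $U_x-iU_y=2h$. On the hyperbola $\partial\Omega$ we have $b^2-z^2=\bar z^2$, so $h=\bar z$ and the gradients of the two expressions agree. Their values agree at $b/\sqrt2$ because $\pi b^2/4=a$. Thus $U$ is $C^1$, and hence subharmonic, across the hyperbola. Since $U_y$ has the sign of $y$, we have $U\ge0$ for $x\ge b$. This gives the sub-mean inequality on $(b,\infty)$. The single point $b$ is removable by continuity.

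Next, write $h=h_1+ih_2$ in $\Omega$. We have $h_1h_2=-xy$ and $h_1^2-h_2^2<x^2-y^2$. If $h_1>x$, the identity would give $|h_2|\le|y|$, contradicting the inequality. Hence $0\le U_x\le2x$. Integrating horizontally from the hyperbola gives
$$y^2-a\le U(z)\le|z|^2-a.$$
On $\Omega\setminus[b,\infty)$, the function $V-U$ is therefore subharmonic and bounded above. It is nonpositive on the boundary of this domain, and $V\le U$ in the rest of $H$ by (8). The extended maximum principle gives the upper bound.

For the lower bound, let $\sigma(z)=z/(1+2z)$. It maps $H$ into $H$, preserves the positive real axis, and satisfies $|\sigma(z)|\le\min\{|z|,1/2\}$ on $\overline H$. Since $1/4-a\le\gamma/2$, the subharmonic function $U\circ\sigma$ satisfies (8) in $H$. On the imaginary axis it is at most $y^2-a\le V$. Lemma 3(b) gives $U\circ\sigma\le V$.

*Part 4.* Continuity and the upper bound follow from Lemma 3(a). For $s>0$, apply Lemma 3(b) to $V(z-s)$ on $\{x>s\}$, noting that $V(iy)=y^2-a$. This shows that $V$ is nondecreasing on $[0,\infty)$. Its zero set there is thus an interval $[x_2,\infty)$ with $x_2\le q$.

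For $s>1$, the function $s^{-2}\{V(sz)+a\}-a$ belongs to $\mathcal V$. Hence $\{x\ge0:V(x)=x^2-a\}$ is an interval $[0,x_1]$, with $x_1\ge q/2$.

Part 3 gives $x_1\le b/\sqrt2<b\le x_2$. It also gives $x_2\le b/(1-2b)$ when $b<1/2$. With $r_j=x_j^2$, this proves $r_1<r_2$ and the limit $2/\pi$. It remains to show that $x_2<q$ and $x_1>q/2$.

Suppose $x_2=q$. Since $V(q)=0<B(q)$, Lemma 3(c) shows that $V$ is harmonic in a small disk about $q$ with $[q,\infty)$ removed. There, $N=V+\operatorname{Re}(z-q)^2$ is harmonic and nonnegative, and it is positive by part 1 and the minimum principle. Thus $N(q-\zeta^2)$ is positive and harmonic in a small half-disk with $\operatorname{Re}\zeta>0$. Harnack's inequality, on an inscribed disk touching $0$, gives $N(q-\zeta^2)\ge c\zeta$ for some $c>0$ and all small real $\zeta>0$. But $V\le0$ on $\mathbb R$ gives $N(q-\zeta^2)\le\zeta^4$. This contradiction proves $x_2<q$.

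Finally, on $\mathcal R=\{y^2<x<3q/4\}$ and for small $\eta>0$, put
$$g=x-q/2-\eta(x-y^2),\qquad u=|z|^2-a-2g_+^2.$$
Since $g\le1/4$ and $y^2\le3/4$ in $\mathcal R$,
$$|\nabla g|^2+g\,\nabla^2g\le(1-\eta)^2+3\eta^2+\eta/2\le1.$$
The $C^1$ function $u$ is therefore subharmonic. By (12), $u=v_0$ on the parabola $x=y^2$, and $u\to v_0$ uniformly on $\overline{\mathcal R}$ as $\eta\to0$. On $\overline{\mathcal R}$ we have $v_0\le y^2-q^2/16$, and on its vertical side $v_0<V$ by part 1. Lemma 3(b) thus applies for small $\eta$. Since $u(x)=x^2-a$ for real $0<x\le q/\{2(1-\eta)\}$, we conclude that $x_1>q/2$. □

*Proof of Theorem 5.* Put $\mu=\sqrt rL$, $t=qL$, and $\lambda'=\lambda\Phi(\mu-t)$. Since $-(q-\sqrt r)_+^2\le\psi_a(\sqrt r)$, the Gaussian tail bound gives
$$n\lambda'/m\le n^{\beta_0-\beta}\to0.$$
For $M>0$, define the densities
$$f_1=(1-\lambda)p_0+\lambda p_\mu I(x\le t)+\lambda'p_M,\qquad f_0=(1-\lambda')p_0+\lambda'p_M.$$

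A sample from $f_1$ is obtained from a sample under $\mathcal H_1^{(n)}$ by replacing each signal measurement above $t$ with an independent $N(M,1)$ variable. Choose $M=M_n$ so large that all replacements are increases with probability at least $1-1/n$. The replacement then lowers the rejection probability of a monotone test by at most $1/n$. For a DP test, (3) bounds the change by $2n\lambda'/m$.

Next, $f_0\ge p_0/2$, and $(f_1-f_0)/p_0$ is the function $\lambda p_\mu I(x\le t)/p_0$ centered under $p_0$. By (12),
$$n\int\frac{(f_1-f_0)^2}{f_0}\le2n\lambda^2e^{\mu^2}\Phi(t-2\mu)\le2n^{1-2\beta+2r-(2\sqrt r-q)_+^2}\le2n^{2(\beta_0-\beta)}\to0.$$
Hence $\mathrm{TV}(f_0^{\otimes n},f_1^{\otimes n})\to0$.

Finally, $f_0$ arises from effects equal to $M$ with probability $\lambda'$ and to zero otherwise. Both kinds of test are EP, so their rejection probabilities under $f_0^{\otimes n}$ and $\mathcal H_0$ differ by at most $2n\lambda'/m$. The three comparisons give $\mathbf P(T=1\mid\mathcal H_1^{(n)})\le\mathbf P(T=1\mid\mathcal H_0)+o(1)$. □

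## References

[1] R. Zhang, "Detection of sparse mixtures with differential privacy," *IEEE Journal on Selected Areas in Information Theory*, 2024.

[2] Y. I. Ingster, "Minimax detection of a signal for $\ell_n^p$-balls," *Mathematical Methods of Statistics*, vol. 7, no. 4, pp. 401–428, 1998.

[3] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *The Annals of Statistics*, vol. 32, no. 3, pp. 962–994, 2004.

[4] T. T. Cai and Y. Wu, "Optimal detection of sparse mixtures against a given null distribution," *IEEE Transactions on Information Theory*, vol. 60, no. 4, pp. 2217–2232, 2014.

[5] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006, pp. 265–284.

[6] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *ACM Symposium on Theory of Computing*, 2019, pp. 310–321.

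[7] Y.-W. Chen, R. Pasupathy, and J. Awan, "Near-optimal private tests for simple and MLR hypotheses," arXiv:2601.21959, 2026.

[8] E. K. H. Hung, "Minimax signal detection in regression under differential privacy," arXiv:2611.04064, 2026.

[9] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta, "Noiseless database privacy," in *ASIACRYPT*, 2011.

[10] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Transactions on Database Systems*, vol. 39, no. 1, 2014.

[11] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[12] S. Roburin, R. Pinot, and E. Scornet, "On the inherent privacy amplification of missing data," arXiv:2602.01928, 2026.

[13] J. Acharya, Z. Sun, and H. Zhang, "Differentially private testing of identity and closeness of discrete distributions," in *Advances in Neural Information Processing Systems*, 2018.

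[14] A. B. Juditsky and A. S. Nemirovski, "Nonparametric estimation by convex programming," *The Annals of Statistics*, vol. 37, no. 5A, 2009.

[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[16] J. Jin, "Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators," *Journal of the Royal Statistical Society, Series B*, vol. 70, no. 3, 2008.

[17] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *The Annals of Statistics*, vol. 47, no. 1, 2019.

[18] R. J. Berman, "Bergman kernels for weighted polynomials and weighted equilibrium measures of $\mathbb C^n$," *Indiana University Mathematics Journal*, vol. 58, no. 4, 2009.

[19] K. Fan, "Minimax theorems," *Proceedings of the National Academy of Sciences*, vol. 39, no. 1, pp. 42–47, 1953.

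[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
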